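# A Short Proof of the $L_1$ Representer Theorem for Multiple-Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The representer theorem of Aziznejad and Unser describes the solutions of multiple-kernel regression with generalized total-variation (gTV) regularization. They form a nonempty, convex, weak\*-compact set, and each extreme point is a combination of at most $M$ shifted kernels, where $M$ is the number of samples. We give a short, self-contained proof. We assume invertible shift-invariant operators whose kernels are continuous and vanish at infinity, a positive regularization parameter, a convex lower-semicontinuous loss that is bounded below, and a cost that is not identically infinite. Sparsity follows from one linear dependence in $\mathbb R^M$, which produces a nonzero polynomial of degree at most $M$ whose roots locate the kernels. The proof uses no reduction to interpolation, no partition of a measure, and no theorem on the faces or extreme points of convex sets.

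**Keywords:** Multiple-kernel regression, representer theorem, generalized total variation, extreme points, annihilating polynomial.

## 1. Introduction

A representer theorem gives a finite parametric form to the solutions of a learning problem that is posed over a space of functions. For a Hilbertian regularizer, this form is a kernel expansion centered on the data (Schölkopf et al., 2001). Aziznejad and Unser (2018), abbreviated AU below, obtained a sparse counterpart for models with several components. Given samples $(x_m,y_m)\in\mathbb R^d\times\mathbb R$ and operators $\mathrm L_1,\dots,\mathrm L_N$, they study

$$
\min_{f_1,\dots,f_N}\ \sum_{m=1}^M E\big(f(x_m),y_m\big)+\lambda\sum_{n=1}^N\|\mathrm L_n\{f_n\}\|_{\mathcal M},
\qquad f=\sum_{n=1}^N f_n, \tag{1}
$$

where $\|\cdot\|_{\mathcal M}$ is the total-variation norm of a measure. Their main result (Theorem 8 of AU) concerns invertible shift-invariant operators with continuous decaying kernels and a proper, coercive, lower-semicontinuous, strictly convex loss. It bounds by $M$ the total number of kernels in any extreme solution, whatever the value of $N$.

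### 1.1 Earlier Proofs

The known proofs follow one of two routes.

The first route is geometric. It bounds the dimension of a face of the regularizer's ball, writes the solution as a combination of extreme points of that ball, and identifies these points separately. It builds on Dubins (1962) and was developed by Boyer et al. (2019); see also Bredies and Carioni (2020). Unser and Aziznejad (2022) apply it to sums of Banach spaces, which covers (1). For moment sets of probability measures, Henrion et al. (2026) recently shortened it to an injectivity criterion on faces, followed by the theorems of Minkowski and Carathéodory.

The second route perturbs the measure itself. It goes back to Fisher and Jerome (1975), was extended by Unser et al. (2017), and is the one taken in AU. One supposes that the solution has $M+1$ disjoint nonzero pieces and reweights them to contradict extremality. One must then deduce that a measure without such pieces is a sum of at most $M$ Dirac impulses. For positive measures, related arguments appear in Douglas (1964), Karr (1983), Pinelis (2016), and Bauch et al. (2026). A concise version, in which the pieces are disjoint balls, occurs in Gennaioli and Rindler (2026, proof of Theorem 1.12). These perturbation arguments are the closest to ours.

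### 1.2 Toward a Shorter Proof

We label the possible kernels by distinct real numbers, through a function $h$. If $w$ is the measure that encodes a solution, then the $M+1$ measures $w,hw,\dots,h^Mw$ have linearly dependent measurement vectors. Hence, the measurements do not see $p(h)w$, for some nonzero polynomial $p$ of degree at most $M$. Extremality forces $p(h)w=0$, and $p$ has at most $M$ roots.

The individual ingredients are classical. The perturbation of $w$ into $(1\pm g)w$ belongs to the second route above. Extracting a polynomial from a dependence among successive powers is the usual determinant-free proof that eigenvalues exist (Axler, 1995). Reading impulses from the roots of a polynomial recalls Prony's annihilating filter (Vetterli et al., 2002). The function $h$ is the characteristic function of a sequence of sets (Szpilrajn, 1938). To our knowledge, they have not been combined in this way to prove a representer theorem.

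Our contributions concern the proofs and not the statements.

- We prove the main theorem of AU in full, for $\lambda>0$ and any convex, lower-semicontinuous loss that is bounded below. We make explicit one necessary condition that AU leaves tacit: the cost must be finite somewhere.
- We recover the vector-valued theorems of AU with the same argument, again for feasible problems.

Sections 2 and 3 fix the setting. The argument is in Section 4, and Section 5 applies it to (1). Section 6 treats the vector-valued results, on which the main theorem does not depend.

## 2. Preliminaries and Notations

We write $\mathcal S(\mathbb R^d)$ for the Schwartz space and $\mathcal S'(\mathbb R^d)$ for its dual. Let

$$
\Omega=\{1,\dots,N\}\times\mathbb R^d\subset\mathbb R^{d+1},
$$

and let $C_0(\Omega)$ be the space of continuous functions on $\Omega$ that vanish at infinity. We use three textbook facts.

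- The dual of $C_0(\Omega)$ is the space $\mathcal M(\Omega)$ of finite signed Borel measures, with norm $\|w\|_{\mathcal M}=|w|(\Omega)$ (Riesz; Rudin, 1987, Chapter 6).
- If $g$ is a bounded Borel function, then $\|gw\|_{\mathcal M}=\int|g|\,\mathrm d|w|$ (Rudin, 1987, Chapter 6).
- A bounded, weak\*-closed subset of the dual of a Banach space is weak\*-compact (Banach–Alaoglu; Rudin, 1991, Theorem 3.15).

A measure $w\in\mathcal M(\Omega)$ is the same thing as a tuple $(w_1,\dots,w_N)\in\mathcal M(\mathbb R^d)^N$. Under this identification, $\|w\|_{\mathcal M}=\sum_n\|w_n\|_{\mathcal M}$ and the weak\* topology is the product of the weak\* topologies.

Finally, we fix an **injective Borel function** $h:\Omega\to[0,1]$. For instance, list the open balls $B_1,B_2,\dots$ of $\mathbb R^{d+1}$ with rational center and radius, and set

$$
h=\sum_{j\ge1}3^{-j}\,\mathbb 1_{B_j}. \tag{2}
$$

For any two distinct points, some $B_j$ contains exactly one of them. If $j$ is the first such index, then their labels differ by at least $3^{-j}-\sum_{i>j}3^{-i}>0$.

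## 3. Regularization Operators

Following AU, we consider linear shift-invariant isomorphisms $\mathrm L$ of $\mathcal S'(\mathbb R^d)$ whose kernel $k=\mathrm L^{-1}\{\delta\}$ belongs to $C_0(\mathbb R^d)$. We call them *admissible*. The condition on $k$ is the form that AU gives to the weak\*-continuity of sampling.

The native space of $\mathrm L$ is $\mathcal M_{\mathrm L}(\mathbb R^d)=\mathrm L^{-1}\{\mathcal M(\mathbb R^d)\}$. Its weak\* topology, which comes from the predual $\mathrm L^*\{C_0(\mathbb R^d)\}$, is the one that makes $\mathrm L:\mathcal M_{\mathrm L}(\mathbb R^d)\to\mathcal M(\mathbb R^d)$ a weak\* homeomorphism. Samples are computed by the usual convolution formula.

**Proposition 1** *If $\mathrm L$ is admissible and $w\in\mathcal M(\mathbb R^d)$, then $\mathrm L^{-1}\{w\}$ is the continuous function $x\mapsto\int k(x-z)\,\mathrm dw(z)$.*

**Proof** For $\varphi\in\mathcal S(\mathbb R^d)$, the function $\psi=\mathrm L^{-1*}\{\varphi\}\in\mathcal S(\mathbb R^d)$ satisfies $\psi(z)=\langle\mathrm L^{-1}\{\delta(\cdot-z)\},\varphi\rangle=\int k(x-z)\varphi(x)\,\mathrm dx$. Integrating against $w$ and using Fubini's theorem gives the formula. Continuity follows by dominated convergence. ∎

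## 4. Learning a Measure with Total-Variation Regularization

**Theorem 2 (Representer theorem for measures)** *Let $F:\mathcal M(\Omega)\to\mathbb R^M$ be linear and weak\*-continuous. Let $G:\mathbb R^M\to(-\infty,+\infty]$ be convex, lower-semicontinuous, and bounded below, and let $\lambda>0$. Assume that*

$$
J(w)=G\big(F(w)\big)+\lambda\|w\|_{\mathcal M}
$$

*is not identically $+\infty$. Then, the set $\mathcal V$ of minimizers of $J$ is nonempty, convex, and weak\*-compact. Each of its extreme points is a linear combination of at most $M$ Dirac impulses.*

**Proof**

**Solution Set.** The functional $J$ is convex. It is weak\* lower-semicontinuous, because both $G\circ F$ and the dual norm are. Its infimum $\beta$ is finite. For every real $c>\beta$, the set $\{J\le c\}$ is therefore nonempty, convex, and weak\*-closed. It lies in the ball of radius $(c-\inf G)/\lambda$, so it is weak\*-compact. These sets are nested and their intersection is $\mathcal V$, which is thus nonempty, convex, and weak\*-compact.

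**Extreme Points.** Let $w$ be an extreme point of $\mathcal V$. The $M+1$ vectors

$$
F(w),\ F(hw),\ \dots,\ F(h^Mw)\in\mathbb R^M
$$

are linearly dependent. Hence, $F(p(h)w)=0$ for some nonzero polynomial $p$ of degree at most $M$, which we scale so that $|p|\le1$ on $[0,1]$. The measures $w_\pm=(1\pm p(h))\,w$ satisfy

$$
F(w_\pm)=F(w),\qquad \|w_\pm\|_{\mathcal M}=\|w\|_{\mathcal M}\pm\int p(h)\,\mathrm d|w|. \tag{3}
$$

It follows that $J(w_+)+J(w_-)=2\beta$, so both are minimizers. Their midpoint $w$ is extreme, which forces $p(h)w=0$. In other words, $|w|$ vanishes outside the set $\{p(h)=0\}$. This set has at most $M$ points, since $p$ has at most $M$ roots and $h$ is injective. ∎

**Remark 3** The paragraph on extreme points uses only the linearity of $F$, and no property of $G$. The Krein–Milman theorem (Rudin, 1991, Theorem 3.23) plays no role in the proof. As usual, it adds that $\mathcal V$ is the weak\*-closed convex hull of its extreme points, so that sparse solutions exist.

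## 5. Multiple-Kernel Regression

The main theorem is Theorem 2 after a change of variables.

**Theorem 4 (Multiple-kernel regression with gTV)** *Let $\mathrm L_1,\dots,\mathrm L_N$ be admissible operators with kernels $k_1,\dots,k_N$, and let $\lambda>0$. Assume that each $E(\cdot,y_m):\mathbb R\to(-\infty,+\infty]$ is convex, lower-semicontinuous, and bounded below. Assume also that the cost in (1) is not identically $+\infty$ on $\prod_n\mathcal M_{\mathrm L_n}(\mathbb R^d)$.*

*Then, the solution set of (1) in this space is nonempty, convex, and weak\*-compact. For each of its extreme points $(f_1,\dots,f_N)$, there are weights $a_{n,j}\in\mathbb R$ and positions $z_{n,j}\in\mathbb R^d$ such that*

$$
f=\sum_{n=1}^N f_n=\sum_{n=1}^N\sum_{j=1}^{M_n}a_{n,j}\,k_n(\cdot-z_{n,j}), \tag{4}
$$

*with*

$$
\sum_{n=1}^N M_n\le M,\qquad \sum_{n=1}^N\|\mathrm L_n\{f_n\}\|_{\mathcal M}=\sum_{n=1}^N\sum_{j=1}^{M_n}|a_{n,j}|. \tag{5}
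$$

**Proof** The map $(f_1,\dots,f_N)\mapsto w=(\mathrm L_1\{f_1\},\dots,\mathrm L_N\{f_N\})$ is a linear weak\* homeomorphism onto $\mathcal M(\Omega)$. It therefore preserves convexity, compactness, and extreme points. By Proposition 1,

$$
f(x_m)=\int_\Omega k_n(x_m-z)\,\mathrm dw(n,z).
$$

The integrand belongs to $C_0(\Omega)$, so $F:w\mapsto(f(x_m))_{m=1}^M$ is linear and weak\*-continuous. With $G(t)=\sum_m E(t_m,y_m)$, the cost in (1) equals $J(w)$, and Theorem 2 applies.

At an extreme point, $w$ is carried by at most $M$ distinct points $(n,z_{n,j})$, with masses $a_{n,j}$. This gives (5). Applying $\mathrm L_n^{-1}$ to $w_n=\sum_j a_{n,j}\delta(\cdot-z_{n,j})$ and summing over $n$ gives (4). ∎

**Remark 5** Theorem 4 contains Theorem 8 of AU, because a proper, coercive, lower-semicontinuous function on $\mathbb R$ is bounded below. That strict convexity and coercivity can be dropped is already known (Boyer et al., 2019; Unser and Aziznejad, 2022).

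The finiteness condition costs no generality. If the cost is identically $+\infty$, then the solution set is empty or the whole space, depending on the convention, and the conclusion fails either way. The condition holds automatically if the loss is real-valued, or if it is proper and the $x_m$ are distinct (Appendix A).

We can now compare this proof with those of Section 1.1. All of them obtain compactness from Banach–Alaoglu, so the differences lie in the sparsity part.

- **The proof in AU** passes through three intermediate theorems and uses strict convexity to reduce regression to interpolation. Here, (3) applies directly to the regression cost, since the perturbation leaves the samples unchanged.
- **The geometric route** needs a bound on the dimension of a face, a decomposition theorem of Minkowski–Carathéodory type, and the extreme points of the total-variation ball. When it starts from Dubins' theorem, it also needs a step to go from $M+1$ atoms to $M$. We use none of these.
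- **The perturbation arguments** treat the counting and the discreteness separately. They first bound the number of disjoint pieces, or the dimension of a space of densities. They then turn this bound into Dirac impulses, through supports or two-valued measures. Here, the single identity $p(h)w=0$ gives both conclusions, with no argument by contradiction and no selection of sets adapted to $w$.

The gain is smallest in the last comparison, where it concerns one step of an already short argument. The only device that we add is the fixed function (2).

## 6. Vector-Valued Learning

In this section, we take $N=d'$, so that $\mathcal M(\Omega)=\mathcal M(\mathbb R^d;\mathbb R^{d'})$. Let $\mathbf L$ be a linear shift-invariant isomorphism of $\mathcal S'(\mathbb R^d;\mathbb R^{d'})$, with native space $\mathcal M_{\mathbf L}=\mathbf L^{-1}\{\mathcal M(\Omega)\}$. Its kernels are $\mathbf k_i=\mathbf L^{-1}\{\mathbf e_i\delta\}$, where $\mathbf e_1,\dots,\mathbf e_{d'}$ is the canonical basis.

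**Corollary 6 (Vector-valued learning with gTV)** *Let $\boldsymbol\nu:\mathcal M_{\mathbf L}\to\mathbb R^M$ be linear and weak\*-continuous, and let $G$ and $\lambda$ be as in Theorem 2. If the cost $G(\boldsymbol\nu(\mathbf f))+\lambda\|\mathbf L\{\mathbf f\}\|_{\mathcal M}$ is not identically $+\infty$, then its minimizers form a nonempty, convex, weak\*-compact set. Each extreme point has the form $\mathbf f=\sum_{i,j}a_{i,j}\mathbf k_i(\cdot-z_{i,j})$, with at most $M$ terms and $\|\mathbf L\{\mathbf f\}\|_{\mathcal M}=\sum_{i,j}|a_{i,j}|$.*

**Proof** Apply Theorem 2 to $F=\boldsymbol\nu\circ\mathbf L^{-1}$, and map the result back by $\mathbf L^{-1}$. ∎

The choice $G(t)=\sum_mE(t_m,y_m)$ gives Theorem 7 of AU. The function $G$ that is $0$ at $(y_1,\dots,y_M)$ and $+\infty$ elsewhere gives Theorem 6 of AU.

The Fisher–Jerome theorem of AU (their Theorem 4) also allows an unpenalized finite-dimensional component. This merely lowers the degree of the polynomial. The resulting bound $M-N_0$ agrees with Boyer et al. (2019, Corollary 1).

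**Proposition 7 (Vector-valued Fisher–Jerome)** *Let $\mathcal N$ be a normed space of finite dimension $N_0$. Let $F:\mathcal M(\Omega)\times\mathcal N\to\mathbb R^M$ be linear and weak\*-continuous, with $F(0,\cdot)$ injective. Let $\mathcal C\subset\mathbb R^M$ be a compact convex set that meets the range of $F$. Then, the minimizers of $\|w\|_{\mathcal M}$ subject to $F(w,q)\in\mathcal C$ form a nonempty, convex, weak\*-compact set. At each extreme point $(w,q)$, the measure $w$ is a linear combination of at most $M-N_0$ Dirac impulses.*

**Proof** The feasible set is convex and weak\*-closed. On it, $F(0,q)\in\mathcal C-F(w,0)$, so injectivity gives $\|q\|\le A(1+\|w\|_{\mathcal M})$ for some constant $A$. The sublevel sets of the problem are thus bounded, and the first assertion follows as in Theorem 2.

Let $(w,q)$ be an extreme point. The vectors $F(h^iw,0)$ for $0\le i\le M-N_0$ are linearly dependent modulo the $N_0$-dimensional space $F(0,\mathcal N)$. Hence, $F(p(h)w,r)=0$ for some $r\in\mathcal N$ and some nonzero polynomial $p$ of degree at most $M-N_0$. Scale $(p,r)$ so that $|p|\le1$ on $[0,1]$.

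The two pairs $\big((1\pm p(h))w,\ q\pm r\big)$ are feasible, and their costs average to $\|w\|_{\mathcal M}$. Both are therefore minimizers, and extremality gives $p(h)w=0$. So $w$ is carried by at most $M-N_0$ points. ∎

## 7. Conclusion

We have reproved the representer theorem for multiple-kernel regression with gTV regularization under hypotheses that cover all feasible instances of the original statement. The description of the solution set comes from weak\* compactness. The bound on the number of kernels comes from two elementary facts: $M+1$ vectors of $\mathbb R^M$ are dependent, and a nonzero polynomial of degree at most $M$ has at most $M$ roots.

## Appendix A. Finiteness of the Cost

If the loss is real-valued, then the cost is finite at $f_1=\dots=f_N=0$.

Suppose instead that each $E(\cdot,y_m)$ is proper and that the $x_m$ are distinct. It suffices to show that the sampling map $F$ from the proof of Theorem 4 is onto $\mathbb R^M$. Let $c\in\mathbb R^M$ be orthogonal to its range. Testing with the Dirac impulse at $(1,-u)$ gives $\sum_m c_mk_1(u+x_m)=0$ for all $u\in\mathbb R^d$. This says that

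$$
\mathrm L_1^{-1}\Big\{\sum_{m=1}^M c_m\,\delta(\cdot+x_m)\Big\}=0.
$$

Since $\mathrm L_1^{-1}$ is injective and the $x_m$ are distinct, $c=0$. ∎
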